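# A Short Proof of the Information Capacity Theorem for the Willshaw Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jagota, Narasimhan and Regan proved that the $n$-neuron Willshaw Model (WM) with threshold $t$ has information capacity $\Theta(n^2)$ when $t$ is odd, $t+1$ divides $n$, and $3\le t\le n/2-1$. We give a proof in which each stored bit is read off from a single 4-cycle. It needs no parity or divisibility assumption and covers every integer $t$ with $2\le t\le(1-\epsilon)n$, for fixed $\epsilon>0$. A variant shows that the capacity is asymptotically one bit per weight when $3\le t=o(n)$. The same method gives capacity $\Theta(n^2)$ for the Inverted Neural Network (INN) with threshold $-t$ when $0\le t\le(1-\epsilon)n$, and short proofs of the known capacity bounds for $Q$-state storage.

**Key words:** Information Capacity, Willshaw Model, Binary Weights, Fixed Points, Shattering.

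## 1 Introduction

The following measure goes back to Abu-Mostafa and St. Jacques [1]. We use it in the fixed-point form adopted by Jagota, Narasimhan and Regan [4].

**Definition 1** *If the instances of a memory model have $M$ different collections of fixed points among them, then the* Information Capacity *(IC) of the model is $\log_2 M$.*

A network with $n$ neurons and symmetric binary weights is specified by $\binom n2$ bits, so its IC is at most $\binom n2$. The main theorem of [4], Theorem 2 there, says that the Willshaw Model WM($t$) comes within a constant factor of this bound when $t$ is odd, $t+1$ divides $n$, and $3\le t\le n/2-1$. This paper gives a simpler proof.

**Relationship to Earlier Work.** The only earlier proof known to us is the one in [4]. It builds graphs on a grid of $t+1$ columns grouped in pairs, and proves that all their maximal independent sets have size $t+1$. It then identifies these sets with the fixed points of that size in the complementary network. Finally it recovers each graph from its maximal independent sets. The result is the bound

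$$\mathrm{IC}\ \ge\ \binom{(t+1)/2}{2}\left(\frac{n}{t+1}-1\right)^2. \tag{1}$$

The parity and divisibility assumptions come from the grid.

Our proof does not classify any fixed points. It names one test state for each bit to be stored, and checks by counting neighbors that this state is a fixed point exactly when the bit is 1. For $t=2$ the network is two copies of an arbitrary bipartite graph joined by a matching, and the test states are its potential 4-cycles. A larger threshold is absorbed by $t-2$ neurons joined to everything.

Several ingredients are borrowed. The use of test states is shattering, in the sense of Vapnik and Chervonenkis [8]. Qiu et al. [6] use a bipartite graph, with one configuration for each potential edge, to bound the Natarajan dimension of threshold systems from below. Their result concerns one-step transitions with thresholds that vary between vertices, rather than fixed points with a common threshold. Neurons are also used in pairs in [4], though they are wired differently there. Raising degrees by adding universal vertices is folklore.

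**Overview of Results.** Theorem 2 shows that WM($t$) has IC $\Theta(n^2)$ for $2\le t\le(1-\epsilon)n$, with $\epsilon>0$ fixed. This contains the main theorem of [4]. Its entire proof is Fact 1, the proof of Lemma 1, and one line of arithmetic.

The other results are not needed for that proof. They show that the method also gives the explicit and companion bounds of [4].

- Theorem 4 finds the leading constant of the IC of WM($t$) for $3\le t=o(n)$.
- Theorem 6 extends the $\Theta(n^2)$ bound of [4] for INN($t$) from constant $t$ to $0\le t\le(1-\epsilon)n$.
- Theorem 7 reproves the $Q$-state capacity bounds, and with them (1) itself.

Sections 3 and 4 state the results. The constructions are collected in Section 5.

## 2 The Two Memory Models

The Willshaw Model [9, 5] and the Inverted Neural Network [7] are Hopfield networks [2] with states in $\{0,1\}$, symmetric weights and no self-weights. A neuron fires when its weighted input is at least its threshold. In WM($t$) the weights lie in $\{0,1\}$ and every threshold is $t$. In INN($t$) the weights lie in $\{-1,0\}$ and every threshold is $-t$. Throughout, $t$ is a nonnegative integer.

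We identify an instance with the graph of its nonzero weights, and a state with its set $U$ of active neurons. Let $d_U(v)$ be the number of neighbors of $v$ in $U$. By the firing rule, $U$ is a fixed point exactly when

$$U=\{v: d_U(v)\ge t\}\qquad\text{in WM}(t), \tag{2}$$

$$U=\{v: d_U(v)\le t\}\qquad\text{in INN}(t). \tag{3}$$

## 3 Information Capacity of the Two Models

### 3.1 The Willshaw Model

**Lemma 1** *For $2\le t\le n$, the IC of WM($t$) is at least $\lfloor (n-t+2)/4\rfloor^2$.*

**Theorem 2 (Main theorem)** *For $2\le t\le n/2-1$, the IC of WM($t$) lies between $n^2/64$ and $\binom n2$. For each fixed $\epsilon>0$, it is $\Theta(n^2)$ uniformly over $2\le t\le(1-\epsilon)n$.*

**Proof:** There are only $2^{\binom n2}$ instances, which gives the upper bound. In Lemma 1 we have $\lfloor (n-t+2)/4\rfloor\ge (n-t-1)/4$. This is at least $n/8$ in the first range and at least $(\epsilon n-1)/4$ in the second. ■

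The condition $t\ge2$ cannot be relaxed. The fixed points of a WM(1) instance are the unions of its components that contain an edge. They are determined by a partition of the neurons, so the IC of WM(1) is at most $n\log_2 n$.

Lemma 1 is designed for brevity, and gives about $(n-t)^2/16$ bits. The right side of (1) is less than $(n-t)^2/8$. A variant of our construction does asymptotically better than both.

**Lemma 3** *If $t\ge3$, $q\ge2$ and $n\ge t-1+2q^2+q^3$, then the IC of WM($t$) is at least $\binom q2q^4$.*

**Theorem 4** *For $3\le t<n$, the IC of WM($t$) is at least $\frac12(n-t)^2-O\big((n-t)^{5/3}\big)$, with an absolute implied constant. In particular it is $(1-o(1))\binom n2$ when $3\le t=o(n)$.*

**Proof:** We may assume $n-t\ge27$. Take $q=\lfloor(n-t)^{1/3}\rfloor-1$. Then $q\ge 2$ and $2q^2+q^3\le(q+1)^3\le n-t$, so Lemma 3 gives the lower bound $(q^6-q^5)/2$. ■

### 3.2 The Inverted Neural Network

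**Lemma 5** *For $1\le t<n$, the IC of INN($t$) is at least $\lfloor(n-t-1)^2/4\rfloor$.*

**Theorem 6** *The IC of INN(0) is $\binom n2$. For each fixed $\epsilon>0$, the IC of INN($t$) is $\Theta(n^2)$ uniformly over $0\le t\le(1-\epsilon)n$.*

**Proof:** For $t\ge1$ apply Lemma 5. For $t=0$ we repeat the argument of [4]. By (3) the fixed points are the maximal independent sets. Two neurons are nonadjacent exactly when some such set contains both, so the fixed points determine the instance. ■

For $n=k(t+1)$, the bound in [4, Lemma 3] is $\binom k2$. When $t\ge1$, Lemma 5 gives at least $(k-1)^2\ge\binom k2$.

### 3.3 Storage Rules

The WM storage rule starts from the edgeless graph and turns each stored set into a clique. The INN rule starts from the complete graph and turns each stored set into an independent set. Any graph can be produced by the first rule by storing its edges, and by the second by storing its non-edges. (The latter is noted in [4].) Hence all the bounds above also hold for the instances these rules produce.

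## 4 Q-state Storage and Sparse Coding

The following two models are from [3, 4]. Both store vectors $X\in\{0,\dots,Q-1\}^\ell$ by the rules of Section 3.3.

- The *$Q$-state INN* has threshold 0 and $N=Q\ell$ neurons $(q,i)$, where $0\le q<Q$ and $1\le i\le\ell$. It represents $X$ by the set $S(X)=\{(X_i,i):1\le i\le\ell\}$.
- The *$Q$-state WM* has threshold $2\ell-1$ and two copies of each $(q,i)$, so $N=2Q\ell$. Here $S(X)$ consists of both copies of each $(X_i,i)$.

An instance of either model is a network obtained by storing some collection of vectors.

**Theorem 7 ([3, 4])** *Let $Q,\ell\ge2$. In both $Q$-state models every stored vector is a fixed point, and the IC is at least $(Q-1)^2\binom\ell2$, which is at least $N^2/64$.*

Taking $2\ell=t+1$ and $Q=n/(t+1)$ in the WM gives exactly (1). Each stored pattern activates a fraction $1/Q$ of the neurons, so the IC is quadratic at each of these degrees of sparseness. In the INN the neurons with a given index $i$ always form a clique, so every fixed point there is at least this sparse.

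## 5 Proofs

All the lower bounds use one observation.

**Fact 1** *Let $F$ be a finite set. Suppose there is a state $T_f$ for each $f\in F$, and an instance $G_H$ for each $H\subseteq F$, such that $T_f$ is a fixed point of $G_H$ if and only if $f\in H$. Then the IC is at least $|F|$.*

**Proof:** The fixed points of $G_H$ determine $H$, and there are $2^{|F|}$ choices of $H$. ■

### 5.1 Proofs of Section 3

**Proof of Lemma 1.** Let $m=\lfloor(n-t+2)/4\rfloor$. Choose disjoint sets of neurons $A,A',B,B'$ of size $m$ and $K$ of size $t-2$. Let $v\mapsto v'$ denote fixed bijections $A\to A'$ and $B\to B'$. For $H\subseteq A\times B$, the graph $G_H$ has the following edges:

- $vv'$ for every $v\in A\cup B$;
- $ab$ and $a'b'$ for every $(a,b)\in H$;
- all edges with an endpoint in $K$.

For $(a,b)\in A\times B$ put $C=\{a,a',b,b'\}$, and take the test state $T=K\cup C$. A neuron of $K$ has $t+1$ neighbors in $T$. Any other neuron $v$ has $t-2+d_C(v)$ neighbors in $T$.

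If $v\notin T$ then $d_C(v)\le1$. Indeed, for $v$ in $A$, $A'$, $B$ or $B'$, its only possible neighbor in $C$ is $b$, $b'$, $a$ or $a'$ respectively, and a leftover neuron has none.

If $v\in C$, then $d_C(v)=2$ when $(a,b)\in H$, and $d_C(v)=1$ otherwise.

By (2), $T$ is a fixed point exactly when $(a,b)\in H$. Fact 1 with $F=A\times B$ gives IC $\ge m^2$. ■

This completes the proof of the main theorem.

**Proof of Lemma 3.** The idea is to replace the private partner $v'$ by two neurons from a small shared pool. Take a clique $K$ of size $t-1$ and a subset $K_0\subset K$ of size $t-3$. Take $2q^2$ *tags* $u_{ij},w_{ik}$ and $q^3$ *cells* $x_{ijk}$, with all indices in $\{1,\dots,q\}$. Join every tag to all of $K$. Join $x_{ijk}$ to all of $K_0$ and to its own two tags $u_{ij}$ and $w_{ik}$. Leave any remaining neurons isolated.

Call $i$ the *class* of $x_{ijk}$. Let $F$ be the set of unordered pairs of cells in different classes, so that $|F|=\binom q2q^4$. For $H\subseteq F$, form $G_H$ by adding the pairs in $H$ as edges.

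Let $R_x$ consist of a cell $x$ and its two tags. For $\{x,y\}\in F$ take $T=K\cup R_x\cup R_y$. We count neighbors in $T$.

- A neuron of $K$ has at least $(t-2)+4>t$.
- A tag has $t$ if it lies in $T$, and $t-1$ otherwise.
- A cell $z\ne x,y$ has at most one neighbor in $R_x$. If it is in the class of $x$, it is not adjacent to $x$ and shares at most one tag with $x$. If it is in another class, it shares no tag with $x$. The same holds for $R_y$, so $z$ has at most $(t-3)+2=t-1$ neighbors in $T$.
- Each of $x,y$ has $t$ if $\{x,y\}\in H$, and $t-1$ otherwise.

By (2), $T$ is a fixed point exactly when $\{x,y\}\in H$. Apply Fact 1. ■

**Proof of Lemma 5.** Partition the neurons into an independent set $Z$ of size $t+1$ and two cliques $A,B$ whose sizes differ by at most one. Fix distinct $z_A,z_B\in Z$. Join every neuron of $A$ to all of $Z\setminus\{z_B\}$, and every neuron of $B$ to all of $Z\setminus\{z_A\}$. For $H\subseteq A\times B$, form $G_H$ by joining $a\in A$ to $b\in B$ whenever $(a,b)\notin H$.

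For $(a,b)\in A\times B$ take $T=Z\cup\{a,b\}$, and count neighbors in $T$.

- Each of $z_A,z_B$ has one. Any other neuron of $Z$ has two, and such neurons exist only if $t\ge2$.
- A neuron outside $T$ has at least $t+1$, since it has $t$ neighbors in $Z$ and is adjacent to $a$ or $b$.
- Each of $a,b$ has $t$ if $(a,b)\in H$, and $t+1$ otherwise.

By (3), $T$ is a fixed point exactly when $(a,b)\in H$. Fact 1 gives IC $\ge|A||B|=\lfloor(n-t-1)^2/4\rfloor$. ■

### 5.2 Proofs of Section 4

**Proof of Theorem 7.** The stability argument is that of [3, 4]. The networks we count are essentially those of [4], where the INN construction for $Q=2$ is credited to Chaudhari and Radhakrishnan. What is new is their verification by test states.

Let $X$ be stored, and let $q\ne X_i$. No pattern contains both $(q,i)$ and $(X_i,i)$. In the INN, therefore, $S(X)$ is independent and $(q,i)$ is adjacent to $(X_i,i)$. In the WM, $S(X)$ is a clique of size $2\ell$, and a copy of $(q,i)$ misses both copies of $(X_i,i)$, so it has at most $2\ell-2$ neighbors in $S(X)$. In both models $S(X)$ is a fixed point.

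Now let $F$ be the set of vectors with exactly two nonzero entries, so that $|F|=(Q-1)^2\binom\ell2$. Obtain $G_H$ by storing $H\subseteq F$. Suppose $X\in F\setminus H$ has its nonzero entries at $i$ and $j$. No stored vector agrees with $X$ at both places. In the INN, $(X_i,i)$ and $(X_j,j)$ therefore remain adjacent. In the WM, a copy of $(X_i,i)$ misses both copies of $(X_j,j)$, so it has at most $2\ell-3$ neighbors in $S(X)$. In neither model is $S(X)$ a fixed point.

Fact 1 with $T_X=S(X)$ now gives IC $\ge|F|\ge(Q/2)^2(\ell^2/4)\ge N^2/64$. ■

## 6 Conclusions

For $2\le t\le(1-\epsilon)n$, the quadratic information capacity of the Willshaw Model follows from counting neighbors in a 4-cycle. It is enough to exhibit one state that reveals each stored bit, and the other fixed points need never be examined. For $3\le t=o(n)$ the same method shows that the capacity is asymptotically one bit per weight. We have not determined the leading constant for $t=2$ or for $t$ proportional to $n$.
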